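# Minimax Replacement Thresholds Under Environment-Driven Degradation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the discounted replacement model of Ulukus, Kharoufeh and Maillart, in which the wear in each period is exponentially distributed with a mean set by an observed, exogenous Markov environment. Their closed-form bound on the optimal thresholds does not involve the generator of the environment. We ask how well any stationary, non-randomized policy can perform without knowing the generator. Performance is measured by the ratio to the optimal cost, in the worst case over generators, initial states and all parameters other than the discounted ratio $\kappa>1$ of reactive to preventive replacement cost. For every $\kappa$, a suitable shift of the closed-form bound is shown to be exactly minimax in this class. The minimax ratio is below 2.8 for all $\kappa$ and above 2.5 for all large $\kappa$, and two monotone generators suffice for this lower bound. The unshifted bound has ratio below 6, and above 4.75 for large $\kappa$. A randomized policy guarantees ratio 2. The main tool is an inequality for exponential wear: if a unit is replaced whenever its one-period failure probability reaches $\varepsilon$, then in every exogenous environment its probability of ever failing is at most $5\varepsilon$. The constant 5 cannot be replaced by 3.75.

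## 1 Introduction

An operator who monitors a degrading component usually knows more about the present than about the future. The accumulated wear can be measured, and so can the severity of the current operating conditions. A stochastic law for future conditions is much harder to obtain, and a law estimated at one site may be wrong at another. It is therefore useful to know how much is lost by a replacement rule that does without such a law.

We study this question in the model of Ulukus, Kharoufeh and Maillart [13]. A unit degrades at rate $r_i$ while a Markov environment with generator $Q$ is in state $i$, and it fails at degradation level $\psi$. Inspections occur at rate $q$, preventive and reactive replacements cost $c_1$ and $c_2$, and the discount factor is $\lambda$. It is proved in [13] that replacing above an environment-dependent threshold is optimal. It is also proved that replacement is optimal in state $i$ once the degradation reaches

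$$\mu(i)=\psi-\frac{r_i}{q}\ln\kappa,\qquad \kappa\equiv\frac{\lambda c_2}{c_1}. \tag{1}$$

The optimal thresholds depend on $Q$, whereas (1) does not. Our objective is to find out how good (1) is as a policy, and how far it can be improved without using $Q$.

The model of [13] has been developed in several directions. Flory et al. [3] treat a partially observed environment. Abdul-Malak and Kharoufeh [1] and Soltani et al. [11] treat several units in a shared environment. These papers derive structural results and computational methods for a given environment law. Moradi et al. [8] allow unknown degradation parameters and obtain asymptotically optimal data-driven thresholds when the increments of each unit are independent and identically distributed. In prognostics, a standard heuristic is to replace when the probability of failure in the next period exceeds a limit, often the ratio of preventive to reactive cost. The bound (1) is the discounted form of this choice. Kamariotis et al. [4] show numerically that tuning the limit improves the heuristic, and Koutas and Straub [6] propose alternatives to it. We are not aware of an earlier constant-factor guarantee for such rules in a varying environment, or of a matching lower bound. Constant-factor guarantees are classical in rent-or-buy, acknowledgment and inventory problems [2, 5, 7], where they come from balancing two kinds of cost. The use of randomization in place of memory is also well known [10]. Our Lemma 3 and Proposition 2 adapt those ideas.

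A fixed threshold does not balance costs, because it limits the risk of each period and keeps no record of the risk already taken. Our first result is that, with exponential wear and an exogenous environment, this risk cannot build up. If $\Phi(\varepsilon)$ denotes the supremum of the lifetime failure probability under the one-period limit $\varepsilon$, then $\Phi(\varepsilon)\le5\varepsilon$. An example gives $\Phi(\varepsilon)>3.754\,\varepsilon$ for small $\varepsilon$. We then prove, for each $\kappa>1$, that the best worst-case cost ratio of a stationary, non-randomized policy chosen without knowledge of $Q$ is exactly

$$\min_{0<\varepsilon<1}\max\left\{\frac1{\kappa\varepsilon},\;1+(\kappa-1)\Phi(\varepsilon)\right\}.$$

Here the worst case is over all initial states and all model parameters with the given $\kappa$. The minimum is attained by lowering (1) by a multiple of $r_i/q$. It is at most $(1+\sqrt{21})/2<2.8$, and it exceeds $5/2$ for large $\kappa$. A randomized policy guarantees 2. Thus the class of policies that contains an optimum when $Q$ is known need not contain a minimax policy when $Q$ is unknown.

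Section 2 describes the degradation process, and Section 3 formulates the decision problem and the performance criterion. Section 4 proves the upper bounds. Section 5 constructs the examples and derives the minimax theorem, and Section 6 concludes.

## 2 Degradation Model

The environment is a continuous-time Markov chain on $S=\{1,\ldots,m\}$. Its generator $Q$ is called *admissible* if it is irreducible and its total transition rates are at most $q$. As in [13], we work with the uniformized chain $\{Z_t:t=0,1,\ldots\}$, whose transition matrix is $P=I+Q/q$. Put $\rho_i=r_i/q>0$. The wear in period $t$ is $\rho_{Z_t}E_t$, where $E_0,E_1,\ldots$ are independent exponential variables with mean one, independent of the environment.

A unit with degradation $x<\psi$ has *margin* $\psi-x$. If it is left in service for one period in state $i$, it fails with probability

$$p(x,i)=\exp\{-(\psi-x)/\rho_i\}.$$

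For $\varepsilon\in(0,1)$, the *risk-limit policy* $\pi_\varepsilon$ replaces preventively if and only if $p(x,i)\ge\varepsilon$. Writing $L=\ln(1/\varepsilon)$, its threshold in state $i$ is $\psi-L\rho_i$. In particular, $\pi_{1/\kappa}$ has the thresholds (1).

Conditioning on the environment turns the mean increments into a deterministic sequence. Accordingly, fix $u_0>0$ and positive numbers $\theta_0,\ldots,\theta_{n-1}$, and define

$$U_0=u_0,\qquad U_{t+1}=U_t-\theta_tE_t,\qquad \mathcal A_t=\{U_k>L\theta_k\text{ for all }k\le t\}.$$

Here $\mathcal A_t$ is the event that $\pi_\varepsilon$ leaves a unit with initial margin $u_0$ in service in periods $0,\ldots,t$. The probability that this unit fails within $n$ periods, before a preventive replacement is scheduled, is

$$F_\varepsilon(u_0;\theta)=\sum_{t<n}\mathbb P(\mathcal A_t,\ U_{t+1}\le0).$$

Let $\Phi(\varepsilon)$ be the supremum of $F_\varepsilon(u_0;\theta)$ over $u_0$, $n$ and $\theta$. By monotone convergence, it also bounds the failure probability for infinite sequences. Each $\mathcal A_t$ is defined by finitely many strict inequalities, so $F_\varepsilon$ is non-decreasing and left-continuous in $\varepsilon$. The same is then true of $\Phi$.

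We say that a *crossing* occurs in period $t$ if $\mathcal A_t$ holds and $U_{t+1}\le L\theta_t$. Given a crossing, $L\theta_t-U_{t+1}$ is exponential with mean $\theta_t$, so the unit fails in that period with probability $e^{-L}=\varepsilon$. Therefore

$$F_\varepsilon(u_0;\theta)=\varepsilon\,\mathbb E[\text{number of crossings in periods }0,\ldots,n-1]. \tag{2}$$

A constant sequence permits only one crossing. A varying sequence permits many, since a unit that has crossed may be kept in service when conditions improve.

## 3 Markov Decision Process Formulation

In each period the operator observes $(x,i)$ and either waits or schedules a preventive replacement. A scheduled replacement costs $c_1$, whatever happens during the period. A failure while waiting costs $c_2$ at the next inspection. After either event, the next period begins with a new unit.

We measure costs in units of $c_1$ and charge a failure to the period in which it occurs. The two costs are then 1 and $\kappa=\lambda c_2/c_1$, and we assume throughout that $\kappa>1$. After the failed states are eliminated, equation (3) of [13] reads

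$$V(x,i)=\min\left\{1+\lambda\sum_jP_{ij}V(0,j),\ \ \kappa p+\lambda\sum_jP_{ij}\Big[pV(0,j)+\int_0^{\psi-x}V(x+y,j)\frac{e^{-y/\rho_i}}{\rho_i}\,dy\Big]\right\},$$

where $p=p(x,i)$ and $0\le x<\psi$. We write $V_Q$ for this optimal cost, which is positive, and $V_Q^\pi$ for the cost of a policy $\pi$.

A *specification* $\mathcal I=(m,r_1,\ldots,r_m,q,\psi,c_1,c_2,\lambda)$ lists every parameter except $Q$. The worst-case ratio of $\pi$ is

$$R(\pi,\mathcal I)=\sup_{Q\text{ admissible}}\ \sup_{(x,i)\in[0,\psi)\times S}\frac{V_Q^\pi(x,i)}{V_Q(x,i)}.$$

The *minimax ratio* is

$$\Gamma(\kappa)=\sup_{\mathcal I:\ \lambda c_2/c_1=\kappa}\ \inf_\pi R(\pi,\mathcal I),$$

where the infimum is over stationary, non-randomized policies. Such a policy may depend on the whole specification, and it need not be of threshold type.

A stochastic matrix $P$ is *monotone* if $\sum_{j\ge k}P_{ij}$ is non-decreasing in $i$ for every $k$. A generator is monotone if $e^{tQ}$ is monotone for all $t\ge0$. This holds whenever $P$ is monotone, because $e^{tQ}$ is a Poisson mixture of powers of $P$.

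## 4 Performance Guarantees

This section bounds $\Phi$ and converts the bound into cost guarantees. The proof has to use the exogeneity of the environment. If $\theta_t$ could be chosen after observing $U_t$, then $\theta_t=U_t/(2L)$ would keep the unit in service with failure probability $\varepsilon^2$ in every period, and the unit would fail almost surely.

We therefore follow the density of the margin and attach a potential to that density. The potential contains a weighted, one-sided Fisher information. This choice is suggested by the classical fact that convolution reduces Fisher information [12]. The first lemma supplies an auxiliary function that measures the reduction. We write $a^+=\max\{a,0\}$.

**Lemma 1** *There is a locally Lipschitz function $J:(-\infty,1)\to[0,\infty)$, zero on $(-\infty,0]$ and continuously differentiable except at $2/3$, such that*

$$J(\sigma)\ge\tfrac{16}{3}\sigma-3 \tag{3}$$

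*and, for all $\sigma<1$ and $s\le1$,*

$$D(s,\sigma)\equiv(1-\sigma)(s^+)^2-(\sigma^+)^2+\sigma J(\sigma)-(1-\sigma)(s-\sigma)J'(\sigma)\ge0. \tag{4}$$

*At $\sigma=2/3$, either one-sided derivative may be used.*

*Proof.* Let $y(\sigma)=c\int_0^\sigma\sqrt{v/(1-v)}\,dv$, with $c$ chosen so that $y(2/3)=\sqrt2/3$. At $\sigma=2/3$ the integral equals $\arctan\sqrt2-\sqrt2/3$. Since $\arctan\sqrt2>0.95>2\sqrt2/3$, we have $0<c<1$. Define

$$J(\sigma)=\begin{cases}0,&\sigma\le0,\\ \sigma^2+y(\sigma)^2,&0\le\sigma\le2/3,\\ \dfrac{\sigma}{3(1-\sigma)},&2/3\le\sigma<1.\end{cases}$$

The last two expressions both equal $2/3$ at $\sigma=2/3$. Thus $J$ is non-decreasing and has the stated regularity.

For $\sigma\ge2/3$,

$$J(\sigma)-\tfrac{16}3\sigma+3=\frac{(4\sigma-3)^2}{3(1-\sigma)}\ge0.$$

For $\sigma<2/3$ we have $J'(\sigma)\le\frac43+2\cdot\frac{\sqrt2}3\cdot\sqrt2=\frac83$, so the same difference is decreasing there. This proves (3).

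Inequality (4) is immediate for $\sigma\le0$. If $0<\sigma<2/3$, then $D(s,\sigma)\ge D(0,\sigma)$ for $s<0$, and for $s\ge0$,

$$D(s,\sigma)=(1-\sigma)\big[(s-\sigma)^2-2(s-\sigma)yy'\big]+\sigma y^2\ge y^2\big[\sigma-(1-\sigma)(y')^2\big]\ge0.$$

If $\sigma>2/3$, then $J'(\sigma)=1/(3(1-\sigma)^2)>3$, so $D$ is decreasing in $s$ on $(-\infty,1]$. Hence

$$D(s,\sigma)\ge D(1,\sigma)=\frac{(3\sigma-2)(\sigma^2+\sigma-1)}{3(1-\sigma)}\ge0.$$

The case $\sigma=2/3$ follows by taking one-sided limits. ∎

We now define the potential. Assume $L>1$, and set

$$\omega=\frac1L,\qquad \varphi=\int_0^Le^{-v}(1-\omega v)^2\,dv,\qquad C=\frac{4-\frac34\varphi}{1-\varepsilon}.$$

Fix $b>0$. Let $\mathcal D$ be the set of strictly positive Lipschitz functions $f$ on $(0,b)$ for which $f(u)/u^L$ is non-increasing. This is a generalized unimodality condition in the sense of Olshen and Savage [9]. For $f\in\mathcal D$, put

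$$z_f(u)=\frac{uf'(u)}{Lf(u)},\qquad H(f)=\int_0^bf(u)\Big[C+\tfrac34\big(z_f(u)^+\big)^2\Big]du.$$

Note that $z_f\le1$ almost everywhere and $H(f)\ge0$.

Suppose that $f$ is the sub-probability density of the margin of a surviving unit at the start of a period with mean wear $\theta$. Let $\beta=L\theta<b$. The corresponding density one period later, and the probability of a crossing in this period, are

$$g(u)=\frac1\theta\int_{\max\{u,\beta\}}^bf(v)e^{(u-v)/\theta}\,dv,\qquad h=\theta g(\beta). \tag{5}$$

The next lemma shows that the decrease in potential pays for the crossing.

**Lemma 2** *Let $L>1$, $f\in\mathcal D$ and $0<\beta=L\theta<b$. Define $g$ and $h$ by (5). Then $g\in\mathcal D$ and $H(g)+h\le H(f)$.*

*Proof.* We begin with two facts about the constants. Let $M=(C+\frac34)/(1+\omega)$. We claim that

$$C\ge\tfrac{13}4,\qquad C+\tfrac7{16}M\ge5. \tag{6}$$

Extending the integral that defines $\varphi$ to $(0,\infty)$ gives $\varphi\le1-2\omega+2\omega^2\le1$. This proves the first inequality. It also gives

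$$d\equiv C-\tfrac{13}4=C\varepsilon+\tfrac34(1-\varphi)\ge\tfrac{13}4e^{-L}+\tfrac32\omega(1-\omega).$$

The second inequality in (6) is equivalent to $d(23+16\omega)\ge28\omega$. For $\omega\le1/3$, this follows from $\frac32(1-\omega)(23+16\omega)\ge85/3$. For $1<L<3$ we have $23+16\omega>28$, and $d\ge\omega$ because

$$L^2(d-\omega)\ge\tfrac{13}4L^2e^{-L}-\frac{3-L}2\ge\frac{13}{4e}-1>0.$$

Thus (6) holds. In particular, $M\ge2$.

Next we verify that $g\in\mathcal D$. The function $g$ is positive and Lipschitz. On $(0,\beta]$ it equals $(h/\theta)e^{(u-\beta)/\theta}$, so $z_g(u)=u/\beta\le1$ there. On $[\beta,b)$, extending $f$ by zero beyond $b$,

$$\frac{g(u)}{u^L}=\int_0^\infty\frac{f(u+\theta v)}{(u+\theta v)^L}\Big(1+\frac{\theta v}u\Big)^Le^{-v}\,dv,$$

which is non-increasing in $u$.

We compare the potentials first on $(0,\beta)$. The substitution $u=\beta-\theta v$ shows that this interval contributes exactly

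$$h\big[C(1-\varepsilon)+\tfrac34\varphi\big]=4h \tag{7}$$

to $H(g)$. For $z\le1$ we have $C+\frac34(z^+)^2\ge M(z+\omega)$, because the difference vanishes at $z=1$ and has derivative $\frac32z^+-M<0$. Hence the interval contributes to $H(f)$ at least

$$M\int_0^\beta f\,(z_f+\omega)\,du=\frac ML\int_0^\beta(uf)'\,du=M\theta f(\beta)=Mh(1-\sigma_0), \tag{8}$$

where $\sigma_0=1-f(\beta)/g(\beta)<1$.

On $(\beta,b)$ we have $\theta g'=g-f$ and $g(b-)=0$. Therefore

$$\int_\beta^b(f-g)\,du=h. \tag{9}$$

On this interval, define

$$\sigma=\frac{\theta g'}g=1-\frac fg<1,\qquad s=\frac{\theta f'}f\le\frac\beta u\le1.$$

The function $\sigma$ is locally Lipschitz on $[\beta,b)$, and $\theta\sigma'=-(1-\sigma)(s-\sigma)$ almost everywhere. By (4),

$$f\,(s^+)^2-g\,(\sigma^+)^2+\theta\big(gJ(\sigma)\big)'=g\,D(s,\sigma)\ge0\quad\text{a.e.}$$

The chain rule remains valid on $\{\sigma=2/3\}$, since the derivatives of $\sigma$ and $J(\sigma)$ both vanish almost everywhere on that set.

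Because $g$ is positive and tends to zero at $b$, there are points $b'$ arbitrarily close to $b$ with $\sigma(b')<0$. At these points $J(\sigma(b'))=0$. Multiply the last inequality by $(u/\beta)^2$ and integrate by parts over $(\beta,b')$. Since $z_f=(u/\beta)s$ and $z_g=(u/\beta)\sigma$,

$$\int_\beta^{b'}\big[f\,(z_f^+)^2-g\,(z_g^+)^2\big]du\ge\theta g(\beta)J(\sigma_0)+\theta\int_\beta^{b'}\frac{2u}{\beta^2}\,gJ(\sigma)\,du\ge hJ(\sigma_0). \tag{10}$$

The integrand on the left is bounded, so we may let $b'\uparrow b$.

Combining (7)–(10), and using (3) together with $J\ge0$, we obtain

$$\frac{H(f)-H(g)}h\ge C-4+M(1-\sigma_0)+\big(4\sigma_0-\tfrac94\big)^+.$$

As a function of $\sigma_0\in(-\infty,1]$, the right side is piecewise linear and is smallest at $9/16$ or at 1. Its values there are $C-4+\frac7{16}M$ and $C-\frac94$. Both are at least 1 by (6). ∎

Summing Lemma 2 over time yields a bound that does not depend on the number of periods or on the range of the degradation rates.

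**Theorem 1** *For every $\varepsilon\in(0,1)$, $\Phi(\varepsilon)\le5\varepsilon$.*

*Proof.* We may assume $\varepsilon<1/5$, so that $L>1$. Condition on the first crossing occurring in period $k$, and put $b=L\theta_k$. Then $U_{k+1}$ is independent of the later increments, and its density on $(0,b)$ is

$$f(u)=\theta_k^{-1}e^{(u-b)/\theta_k}.$$

This function belongs to $\mathcal D$, and the calculation in (7) gives $H(f)=4$.

If a later period has $L\theta_t\ge b$, a surviving unit is replaced in that period and there are no further crossings. Until then, Lemma 2 applies in every period. The conditional probabilities of the later crossings therefore sum to at most 4. The expected total number of crossings is at most 5, and the result follows from (2). ∎

To pass from failure probabilities to costs, we use a charging argument of the rent-or-buy type.

**Lemma 3** *Let $\pi$ replace with probability $a(p)$ when the one-period failure probability is $p$. Suppose that, for every initial margin and every deterministic sequence of mean increments, the current unit fails under $\pi$ with probability at most $\vartheta$. Suppose also that*

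$$\gamma\ge1+(\kappa-1)\vartheta,\qquad \gamma\ge\frac{a(p)}{\kappa p}+1-a(p)\quad\text{for all }p\in(0,1).$$

*Then, from every initial state, the cost of $\pi$ is at most $\gamma$ times the cost of any policy $\pi'$. This holds even if $\pi'$ knows the entire environment path $\{Z_t\}$ in advance.*

*Proof.* Condition on the environment path. Run both policies with the same variables $E_t$ and with independent randomization. A policy has a *renewal* in period $t$ if it replaces preventively or suffers a failure in that period. Let $\mathcal R_t$ be the event that at least one of the two policies has a renewal in period $t$.

Call period $t$ *open* if neither policy has had a renewal in any earlier period of service of the unit that $\pi$ is currently using. In an open period, the margin under $\pi$ is at least the margin under $\pi'$. Indeed, this was true when that unit entered service, and both margins have since decreased by the same amounts.

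Let $K_t\in\{0,1,\kappa\}$ be the undiscounted amount that $\pi$ eventually pays for the unit it uses in period $t$. For each unit that is eventually renewed, $\mathcal R_t$ occurs in exactly one of its open periods, and that period is no later than the payment. The discounted cost of $\pi$ is thus at most

$$\sum_t\lambda^t\,\mathbf 1\{t\text{ open}\}\,\mathbf 1_{\mathcal R_t}K_t.$$

Now condition also on the history before an open period $t$ and on the action of $\pi'$ in that period. If $\pi'$ replaces, it pays 1, while the conditional mean of $K_t$ is at most $1+(\kappa-1)\vartheta\le\gamma$.

If $\pi'$ waits, its expected cost in the period is $\kappa p'$, where its failure probability $p'$ is at least the corresponding probability $p$ for $\pi$. When $\pi$ replaces, $K_t=1$. When $\pi$ waits, $\mathcal R_t$ occurs only if the unit of $\pi'$ fails. The conditional mean of $\mathbf 1_{\mathcal R_t}K_t$ is therefore at most

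$$a(p)+(1-a(p))\kappa p'\le\kappa p'\Big[\frac{a(p)}{\kappa p}+1-a(p)\Big]\le\gamma\kappa p'.$$

In both cases the expected charge is at most $\gamma$ times the expected cost of $\pi'$ in period $t$. Summing over $t$ completes the proof. ∎

For the risk-limit policies, define

$$A(\varepsilon)=\frac1{\kappa\varepsilon},\qquad B(\varepsilon)=1+(\kappa-1)\Phi(\varepsilon).$$

The first quantity measures the loss from replacing too early, and the second the loss from failures.

**Proposition 1** *For every specification with $\kappa>1$ and every $\varepsilon\in(0,1)$,*

$$R(\pi_\varepsilon,\mathcal I)\le\max\{A(\varepsilon),B(\varepsilon)\}.$$

*In particular, the thresholds $\mu(i)$ have ratio at most $6-5/\kappa$, and the thresholds*

$$\mu(i)-\frac{r_i}q\ln\gamma_0,\qquad\gamma_0=\frac{1+\sqrt{21}}2<2.8, \tag{11}$$

*have ratio at most $\gamma_0$.*

*Proof.* Apply Lemma 3 with $a(p)=\mathbf 1\{p\ge\varepsilon\}$ and $\vartheta=\Phi(\varepsilon)$, noting that $B(\varepsilon)\ge1$. By Theorem 1, $B(\varepsilon)\le1+5(\kappa-1)\varepsilon$. The two special cases are $\varepsilon=1/\kappa$ and $\varepsilon=1/(\gamma_0\kappa)$, where we use $1+5/\gamma_0=\gamma_0$. ∎

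The thresholds (11) are non-increasing in $r_i$. A policy that is monotone in the degradation rate is therefore always within a factor 2.8 of optimal, whether or not the environment is monotone. Randomization gives a smaller guarantee.

**Proposition 2** *For every specification with $\kappa>1$, the policy that replaces with probability $\kappa p(x,i)/(1+\kappa p(x,i))$ has ratio at most 2.*

*Proof.* In each period, the failure probability $(1-a(p))p$ is $1/\kappa$ times the replacement probability $a(p)$. Summing over the life of a unit shows that it fails with probability at most $\vartheta=1/(\kappa+1)$. Also, $a(p)/(\kappa p)+1-a(p)=2/(1+\kappa p)\le2$. Lemma 3 applies with $\gamma=2$. ∎

These proofs do not use the Markov property or the finiteness of $S$. Both guarantees hold for any observed sequence of positive mean increments that is independent of $\{E_t\}$, including one driven by an environment with a continuous state space.

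## 5 Worst-Case Examples

We give two examples. The first bounds $\Phi$ from below. The second shows that every stationary, non-randomized policy suffers one of the two losses in Proposition 1.

**Example 1:** Fix $0<b_0\le b_1\le\cdots\le b_{n-1}$. For $L>b_{n-1}$, take

$$u_0=L,\qquad\theta_t=1-b_t/L.$$

Conditions improve slightly over time, so the threshold recedes as the unit approaches it.

**Proposition 3** *For all sufficiently small $\varepsilon$, there are $u_0$ and a finite non-increasing sequence $\theta$ with $F_\varepsilon(u_0;\theta)>3.754\,\varepsilon$.*

*Proof.* In Example 1, $U_t>L\theta_t$ if and only if $\sum_{k<t}\theta_kE_k<b_t$. A crossing in period $t$ requires in addition that $\sum_{k\le t}\theta_kE_k\ge b_t$. Let $N$ be the unit-rate Poisson process with interarrival times $E_0,E_1,\ldots$, and put $W_t=N(b_t)-t$. Each $\theta_k$ tends to 1 as $L\to\infty$, so (2) gives

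$$\lim_{\varepsilon\downarrow0}\frac{F_\varepsilon(u_0;\theta)}\varepsilon=\sum_{t<n}\mathbb P(W_k\ge0\text{ for all }k<t,\ W_t=0). \tag{12}$$

For $T\ge3$, choose $b_0=1/T$, $b_1=4$, $b_2=6$, and $b_t=T+t$ for $t\ge3$. The first three terms of (12) are $e^{-1/T}$, $4e^{-4}$ and $16e^{-6}$. Moreover,

$$\mathbb P(W_1,W_2,W_3\ge0)\to1-e^{-4}-4e^{-6}\qquad(T\to\infty).$$

From time 3 onward, $W$ is a random walk whose steps are distributed as $\mathrm{Poisson}(1)-1$. Its steps have mean zero, so from a non-negative position it reaches $-1$ almost surely. It can do so only from 0, and each visit to 0 is followed by $-1$ with probability $e^{-1}$. The expected number of visits to 0 before reaching $-1$ is therefore $e$.

Letting $n\to\infty$ and then $T\to\infty$, the sum in (12) tends to

$$1+4e^{-4}+16e^{-6}+e\,(1-e^{-4}-4e^{-6})=3.7544\ldots.$$

Hence it exceeds $3.754$ for some finite $T$ and $n$. ∎

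**Example 2:** Fix $\kappa>1$, $\varepsilon\in(0,1)$, $u_0>0$ and a finite sequence $\theta$, and let $\vartheta=F_\varepsilon(u_0;\theta)$. We construct two environments with the same degradation rates. The first becomes calm immediately, and the second passes through $\theta$ before becoming calm. Given $\eta\in(0,1/2)$, make the following choices in order.

*Step 1:* Lengthen $\theta$ by repeating its last term until $Y=\sum_{t<n}\theta_tE_t$ satisfies $\mathbb P(Y<u_0)\le\eta$. The value of $F_\varepsilon$ remains at least $\vartheta$.

*Step 2:* Choose $\psi>\max\{u_0,L\max_t\theta_t\}$ so that $\kappa n\,\mathbb P(Y\ge\psi)\le\eta$.

*Step 3:* Choose $\lambda\in(0,1)$ with $\lambda^n\ge1-\eta$. Set $q=1$, $c_1=1$, $c_2=\kappa/\lambda$, $m=n+1$, and $r_{m-t}=\theta_t$ for $0\le t<n$.

*Step 4:* State 1 is the calm state. Let $P_0'$ send every state to 1, and let $P_0''$ send $i$ to $\max\{i-1,1\}$. Choose $r_1\in(0,\min_t\theta_t)$ and then $\zeta\in(0,1)$, both small as specified in the proof below. Define

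$$P'=(1-\zeta)P_0'+\frac\zeta m\mathbf 1\mathbf 1^{\mathsf T},\qquad P''=(1-\zeta)P_0''+\frac\zeta m\mathbf 1\mathbf 1^{\mathsf T}.$$

The generators $Q'=P'-I$ and $Q''=P''-I$ are admissible and monotone. If $\theta$ is non-increasing, then also $r_1\le\cdots\le r_m$.

**Proposition 4** *Let $\delta>0$. The parameters of Example 2 can be chosen so that the following statements hold for every stationary, non-randomized policy $\pi$.*

*(a) If $\pi$ replaces in a state $(x,i)$ with $i\ge2$ and $p(x,i)\le\varepsilon$, then*

$$V_{Q'}^\pi(x,i)\ge\big(A(\varepsilon)-\delta\big)V_{Q'}(x,i).$$

*(b) If $\pi$ waits in every state $(x,i)$ with $i\ge2$ and $p(x,i)<\varepsilon$, then*

$$V_{Q''}^\pi(\psi-u_0,m)\ge\big(1+(\kappa-1)\vartheta-\delta\big)V_{Q''}(\psi-u_0,m).$$

*Proof.* We first work with the deterministic matrices $P_0'$ and $P_0''$. Let $G(v)$ be the cost of always waiting when the margin is $v\in(0,\psi]$ and the environment stays in state 1. Then $G\le\kappa/(1-\lambda)$. For each $v$, the first failure time tends to infinity as $r_1\downarrow0$, and so $G(v)\to0$.

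Under $P_0'$, always wait, starting from $(x,i)$ with $i\ge2$. After one period the margin has an atom at $\psi$ and a density bounded by $1/\min_t\theta_t$. The cost is at most

$$\kappa p(x,i)+G(\psi)+\frac1{\min_t\theta_t}\int_0^\psi G(v)\,dv.$$

For small $r_1$ this is at most $\kappa p(x,i)+\eta$, uniformly in $x$ and $i\ge2$.

Under $P_0''$, start from $(\psi-u_0,m)$, replace at once, and always wait thereafter. By Step 2, failures before period $n$ have expected cost at most $\eta$. The margin at time $n$ is positive, and its law does not depend on $r_1$. By dominated convergence, the remaining cost is at most $\eta$ for small $r_1$. Fix $r_1$ so that both of these estimates hold. The cost of this second policy is then at most $1+2\eta$.

Now let $\pi$ satisfy the hypothesis of (b), and run it under $P_0''$ from $(\psi-u_0,m)$. On every sample path on which the first unit fails within $n$ periods under $\pi_\varepsilon$, the policy $\pi$ also waits until that failure. Furthermore, the first unit is renewed within $n$ periods whenever $Y\ge u_0$. The cost of $\pi$ is therefore at least

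$$\lambda^n\big[\mathbb P(Y\ge u_0)+(\kappa-1)\vartheta\big]\ge(1-\eta)\big[1-\eta+(\kappa-1)\vartheta\big].$$

Finally, each perturbed environment can be coupled with its deterministic version so that they agree through period $t$ with probability at least $1-t\zeta$. The perturbation thus changes the cost of any policy by at most $\kappa\zeta/(1-\lambda)^2$. Choose $\zeta$ so that this is at most $\eta$. We obtain

$$V_{Q'}(x,i)\le\kappa p(x,i)+2\eta\quad(i\ge2),\qquad V_{Q''}(\psi-u_0,m)\le1+3\eta. \tag{13}$$

In case (a), $\pi$ pays at least 1, so its ratio is at least $1/(\kappa\varepsilon+2\eta)$. In case (b), its ratio is at least

$$\frac{(1-\eta)\big[1-\eta+(\kappa-1)\vartheta\big]-\eta}{1+3\eta}.$$

Taking $\eta$ small at the outset proves both statements. ∎

The same example shows that (1) is sharp as a bound on the optimal thresholds. By (13), waiting is the only optimal action under $Q'$ when $i\ge2$ and $\kappa p(x,i)<1-2\eta$. The optimal threshold in each such state is then at least $\mu(i)+\rho_i\ln(1-2\eta)$. Consequently, (1) ceases to be a valid upper bound if any fixed positive multiple of $r_i/q$ is subtracted from it. The main theorem shows that a shift of this form nevertheless gives a minimax policy.

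**Theorem 2** *Let $\kappa>1$. For each $\varepsilon\in(0,1)$,*

$$\sup_{\mathcal I:\ \lambda c_2/c_1=\kappa}R(\pi_\varepsilon,\mathcal I)=\max\{A(\varepsilon),B(\varepsilon)\}. \tag{14}$$

*Moreover,*

$$\Gamma(\kappa)=\min_{0<\varepsilon<1}\max\left\{\frac1{\kappa\varepsilon},\ 1+(\kappa-1)\Phi(\varepsilon)\right\}, \tag{15}$$

*and the minimum is attained at some $\varepsilon^*\le1/\kappa$. Hence the thresholds $\mu(i)+(r_i/q)\ln(\kappa\varepsilon^*)$ attain the minimax ratio for stationary, non-randomized policies.*

*Proof.* Proposition 1 gives the upper bound in (14). The policy $\pi_\varepsilon$ satisfies the hypothesis of Proposition 4(b). It also satisfies the hypothesis of Proposition 4(a), at the state $(\psi-L\rho_m,m)$. Since $\vartheta$ can be taken arbitrarily close to $\Phi(\varepsilon)$ and $\delta$ is arbitrary, (14) follows.

The function $\Phi$ is non-decreasing and left-continuous, so $\max\{A,B\}$ is lower semicontinuous. It tends to infinity as $\varepsilon\downarrow0$. On $[1/\kappa,1)$ it equals $B$ and is non-decreasing. It therefore attains its minimum $\gamma^*$ at some $\varepsilon^*\le1/\kappa$, and $\Gamma(\kappa)\le\gamma^*$ by (14).

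Every stationary, non-randomized policy satisfies at least one of the two hypotheses in Proposition 4. Hence

$$\Gamma(\kappa)\ge\min\{A(\varepsilon),B(\varepsilon)\}\quad\text{for every }\varepsilon\in(0,1).$$

Given $1<\gamma<\gamma^*$, take $\varepsilon=1/(\kappa\gamma)$. Then $A(\varepsilon)=\gamma<\gamma^*$, which forces $B(\varepsilon)\ge\gamma^*$. Thus $\Gamma(\kappa)\ge\gamma$. Together with the trivial bound $\Gamma(\kappa)\ge1$, this proves (15). ∎

Our last result gives numerical lower bounds. They hold under the monotonicity assumptions used in [13].

**Corollary 1** *The following statements hold for all sufficiently large $\kappa$.*

*(a) There are a specification with cost ratio $\kappa$ and non-decreasing degradation rates, and two admissible monotone generators, with the following property. Every stationary, non-randomized policy costs more than $5/2$ times the optimum, from some initial state, under one of the two generators. In particular,*

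$$2.5<\Gamma(\kappa)\le\frac{1+\sqrt{21}}2<2.8.$$

*(b) There are a specification with cost ratio $\kappa$ and non-decreasing degradation rates, an admissible monotone generator, and an initial state for which the thresholds $\mu(i)$ cost more than $4.75$ times the optimum.*

*Proof.* Use the non-increasing sequences of Proposition 3 in Example 2. For (a), take $\varepsilon=1/(2.5005\,\kappa)$. Then $A(\varepsilon)=2.5005$, and for large $\kappa$,

$$1+(\kappa-1)\vartheta>1+\Big(1-\frac1\kappa\Big)\frac{3.754}{2.5005}>2.5005.$$

Apply Proposition 4 with $\delta=10^{-4}$. The upper bound on $\Gamma(\kappa)$ comes from Proposition 1.

For (b), take $\varepsilon=1/\kappa$. Then $1+(\kappa-1)\vartheta>4.753$ for large $\kappa$, and Proposition 4(b) applies with the same $\delta$. ∎

## 6 Conclusions

We have characterized the best worst-case cost ratio that a stationary, non-randomized replacement policy can guarantee in the model of [13] when the generator is unknown. For each $\kappa>1$, it is attained by shifting the closed-form bound (1), and nothing is gained in the worst case by allowing more complicated replacement regions. The explicit shift (11) guarantees a ratio below 2.8. For large $\kappa$, no policy in this class guarantees 2.5, although a simple randomized policy guarantees 2.

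Two questions remain. First, formula (15) is exact, but we have not evaluated $\Phi$ in closed form. We have shown only that $\sup_\varepsilon\Phi(\varepsilon)/\varepsilon$ lies between 3.754 and 5. Second, the lower-bound examples use many environment states, a discount factor near one and a nearly absorbing calm state, and they allow the initial unit to be worn. The minimax ratio may be smaller when the number of states is fixed or when the criterion is long-run average cost.
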